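# The complexity of traffic equilibria with non-monotonic arc costs: one arc versus two

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traffic assignment; Wardrop equilibrium; Emissions; Non-monotonic cost functions; Complexity analysis

## Abstract

Emission rates first fall and then rise as a road fills up, so Traffic Assignment (TA) with emission costs lacks the monotonicity on which its solution methods rest. Tidswell et al. (2021) proved that the system optimum is then NP-hard, and left the complexity of user equilibria open. We determine the complexity of computing approximate equilibria, with the tolerance encoded in binary, when arc costs are scaled copies of fixed continuous, piecewise rational functions that are positive at zero flow and unbounded. For a single such function, the problem is polynomial if the function is non-decreasing and CLS-complete if it is non-negative but non-monotonic. It is NP-hard if the function takes a negative value, as marginal emissions can. For non-negative costs the transition is sharp. One non-monotonic arc can be handled in polynomial time in any network. Two make the problem CLS-complete, even with a single origin–destination pair or, alternatively, in a planar network. The hardness comes from a simulation theorem: for fixed $n$, a single-commodity network with $n$ non-monotonic arcs can encode the search for a stationary point, or a minimiser, of any efficiently computable smooth function of $n$ variables.

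## 1. Introduction

A vehicle emits least at a moderate speed. On a fast road, additional traffic therefore lowers the emissions per vehicle at first and raises them later. Imposing the emission-minimising speed limit on every arc makes the arc costs non-decreasing again (Raith et al., 2016; Patil, 2016). Tidswell et al. (2021) study the model without speed limits. They prove that a system optimum (SO) is strongly NP-hard to find, and turn to computing equilibria with a modified path equilibration algorithm, PE-NM. They leave open whether finding a user equilibrium (UE) is NP-hard as well.

We determine how hard these equilibria are to compute and how much non-monotonicity an efficient algorithm can tolerate. Arc costs are scaled copies of fixed *regular* functions: continuous, piecewise rational, positive at zero flow and unbounded. This covers the emissions model of Tidswell et al. and its marginal costs, with and without speed limits. All numbers, including the tolerance, are encoded in binary. We obtain the following results.

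- **One arc versus two.** With non-negative costs, an approximate equilibrium can be found in polynomial time if at most one arc is non-monotonic. With two such arcs the problem is complete for the class CLS. This holds for acyclic networks with one origin–destination (OD) pair, and also for planar networks with many OD pairs.
- **A classification of cost functions.** If all arcs share one regular function, the problem is polynomial when this function is non-decreasing, CLS-complete when it is non-negative and non-monotonic, and NP-hard when it takes a negative value.
- **Optima.** Minimising emissions to high accuracy is NP-hard with one OD pair, even when just one arc lacks the speed limit.

In particular, computing a UE with emission costs is not NP-hard unless NP = co-NP, but it has no polynomial algorithm unless every problem in CLS has one.

The hardness results for few arcs follow from one theorem. Up to a prescribed error, the monotonic part of a single-commodity network can be designed so that $n$ non-monotonic arcs experience the gradient of any efficiently computable smooth function of $n$ variables, for fixed $n$. Our instances have lengths and capacities of very different magnitudes and an exponentially small tolerance. The results thus limit worst-case running times at high accuracy. They do not predict performance at a fixed relative gap.

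Section 2 defines the problem and reviews earlier work. Section 3 proves the simulation theorem, and Section 4 gives the algorithms. Section 5 combines them and applies the outcome to emissions. Section 6 concludes.

## 2. The equilibrium problem

Let $\mathcal G=(\mathcal V,\mathcal A)$ be a directed graph with commodities $(s_i,t_i,d_i)$, $i=1,\dots,K$, where $s_i\ne t_i$, and total demand $d$. Let $\mathcal P_i\neq\emptyset$ be the set of simple $s_i$–$t_i$ paths. A feasible path flow $h$ distributes each $d_i$ over $\mathcal P_i$ and induces an arc flow $f$. Arc $a$ has perceived cost $\hat c_a(f_a)$. The cost $\hat c_p(f)$ of a path is the sum over its arcs, and $u^i$ is the least path cost in $\mathcal P_i$. We use the gap function and the potential of Beckmann et al. (1956),

$$\operatorname{gap}(f)=\sum_{i}\sum_{p\in\mathcal P_i}h_p\big(\hat c_p(f)-u^i\big),\qquad \Phi(f)=\sum_{a\in\mathcal A}\int_0^{f_a}\hat c_a(x)\,dx. \tag{1}$$

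An *$\varepsilon$-equilibrium* is a feasible path flow with gap at most $\varepsilon$. If $\hat c_a$ is the arc cost $c_a$, the flows with zero gap are the user equilibria. If $\hat c_a$ is the marginal cost $(xc_a(x))'$, then $\Phi$ is the total cost, and the flows with zero gap are the *SO equilibria* that PE-NM seeks.

### 2.1. Regular arc cost functions

We call $\gamma:[0,\infty)\to\mathbb R$ *regular* if it has the following property.

**Property 1.** *(a) $\gamma$ is continuous, $\gamma(0)>0$, and $\gamma(x)\to\infty$ as $x\to\infty$. (b) Finitely many algebraic points divide $[0,\infty)$ into intervals, on each of which $\gamma$ is a rational function with real algebraic coefficients.*

A fixed regular function and its integral can be evaluated to any precision in polynomial time. Its Lipschitz constant on $[0,X]$ is polynomially bounded in $X$. We call it *non-monotonic* if it is not non-decreasing. An arc has *type* $\gamma$ if $\hat c_a(x)=s_a\gamma(x/k_a)$ for a rational length $s_a>0$ and capacity $k_a>0$.

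**Definition 1** (*Equilibrium problem* EQ($\Gamma$), for a fixed finite set $\Gamma$ of regular functions).

INSTANCE: A network with rational demands whose arcs have types in $\Gamma$, and a rational $\varepsilon>0$.

TASK: Find an $\varepsilon$-equilibrium, given as a list of paths and their flows.

**Example 2.1.** Let the emission rate at speed $v$ be $e(v)=\mathfrak a/v+\mathfrak b+\mathfrak c v+\mathfrak d v^2$ (Song et al., 2013). Assume that $e$ is positive and strictly convex, with $\mathfrak a>0$ and with its minimiser below the free-flow speed $v_0$. With BPR travel times, rational parameters and an integer exponent $\beta$, we obtain

$$c(x)=e\big(v_0/(1+\alpha x^\beta)\big).$$

This function decreases up to a point $x^*$ and increases afterwards. The emission-minimising speed limit replaces it by the non-decreasing function $\bar c(x)=c(\max\{x,x^*\})$. Both functions are regular. Since $c'(x^*)=0$, so are the marginal costs $(xc(x))'$ and $(x\bar c(x))'$. The first of these is non-monotonic, because it equals $c(0)$ at zero and is smaller on $(0,x^*]$.

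### 2.2. Literature overview on the complexity of equilibria

The class CLS of continuous local search problems was introduced by Daskalakis and Papadimitriou (2011). Its problems cannot be NP-hard unless NP = co-NP (Megiddo and Papadimitriou, 1991), but it contains hard problems under cryptographic assumptions (Hubáček and Yogev, 2020). We use the following result.

**Theorem 1** (Fearnley et al., 2023, Theorems 4.1 and 6.1). *CLS = PPAD ∩ PLS, and the following problem is CLS-hard. The input consists of $\varepsilon,L>0$ and arithmetic circuits that evaluate a function $F:[0,1]^2\to\mathbb R$ and its gradient in polynomial time. Both $F$ and $\nabla F$ are promised to be $L$-Lipschitz. The task is to find $z$ such that, for $i=1,2$, $z_i>0$ implies $\partial_iF(z)\le\varepsilon$ and $z_i<1$ implies $\partial_iF(z)\ge-\varepsilon$.*

Mixed equilibria of atomic congestion games are CLS-complete (Babichenko and Rubinstein, 2021), also in networks with linear latencies (Anagnostides et al., 2026). Wardrop equilibria with class-specific costs are PPAD-complete (Klimm and Warode, 2020). These results do not cover a continuum of users with common costs.

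Two recent results are closer to ours. Liu et al. (2026) prove that competitive equilibria for linear chores are CLS-complete. These can be read as Wardrop equilibria in which each chore is an arc with a decreasing logarithmic cost, so their theorem already indicates hardness when many arcs are decreasing. Fearnley et al. (2024) prove that Karush–Kuhn–Tucker (KKT) points of quadratic programmes are CLS-complete, and a recent preprint shows that two negative eigenvalues suffice (arXiv:2612.28880, Theorem 6.1). For global minimisation, one suffices for NP-hardness (Pardalos and Vavasis, 1991).

In these quadratic programmes, the convex part is an arbitrary quadratic form. In single-commodity TA it must be separable over arcs that interact only through flow conservation. Locally, it behaves like an electrical network of resistors and diodes without amplifiers. Our main task is to show that this restricted system suffices. Parametric flows are known to perform hard computations as their parameter varies (Disser and Skutella, 2019), and resistive networks with amplifiers approximate continuous input–output maps (Scellier and Mishra, 2025). Here we must control the gradient of the network's own potential.

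We borrow several techniques. Decreasing gate weights go back to Krentel (1990). Back-propagation through KKT multipliers, and approximation by a maximum of local affine pieces, are due to Fearnley et al. (2024). Lemma 1 is a variant of their "mesa" construction. The fact that folding preserves a square is used by Ben-Tal and Nemirovski (2001) and by Liu et al. (2026), who also linearise around a base point. The double cover in Lemma 3 is that of Gremban (1996).

## 3. Simulating smooth functions by road networks

Fix $n\ge1$. A *smooth input* consists of a number $L\ge1$ and a circuit that evaluates $F:[0,1]^n\to\mathbb R$ and $\nabla F$ at rational points in polynomial time, where

$$|F|\le L,\qquad \|\nabla F(z)-\nabla F(z')\|_1\le L\|z-z'\|_\infty .$$

For a differentiable function $P$ on a box, let $\operatorname{gap}_P(z)=\max_{z'}\nabla P(z)\cdot(z-z')$, with $z'$ ranging over the box. This is a sum of non-negative terms, one for each coordinate.

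We transform $F$ into a piecewise linear circuit, a diagonally dominant quadratic programme, a transportation programme and finally a road network.

### 3.1. A circuit with reliable gradients

From now on, a *circuit* has inputs $x\in\mathbb R^n$, gates $y_j=|\ell_j(x,y_1,\dots,y_{j-1})|$ for $j=1,\dots,m$, and output $\ell_0(x,y)$. All $\ell_j$ are affine with rational coefficients.

Evaluate the circuit at $x=z$. Given $\omega>0$, choose any slopes $\tau_j\in[-1,1]$ such that $\tau_j=\operatorname{sign}\ell_j$ whenever $|\ell_j|>\omega$. Let $Dx_i$ be the $i$th unit vector and $Dy_j=\tau_jD\ell_j$, where $D$ is extended linearly and vanishes on constants. We call $D\ell_0$ an *$\omega$-gradient* at $z$.

**Lemma 1.** *Given a smooth input and $\varepsilon\in(0,1]$, one can compute in polynomial time a circuit and $\omega>0$ such that $\|\nabla\ell_j\|_1\le1/2$ for $j\ge1$, and every $\omega$-gradient at every $z\in[0,1]^n$ is within $\varepsilon$ of $\nabla F(z)$ in the maximum norm.*

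**Proof.** Maxima and minima are computed as $(u+v\pm|u-v|)/2$. The vector $D$ of the result is a convex combination of $Du$ and $Dv$. If $|u-v|>\omega$, it equals the vector of the selected argument.

Choose $\delta=2^{-N}\le\varepsilon/(24L)$, and put $\lambda=5L\delta^2\le1$ and $\omega=\lambda/8^n$. For each $\chi\in\{0,\dots,7\}^n$, let $\delta\rho_\chi$ be the maximum-norm distance from $z$ to the lattice $\delta(\chi+8\mathbb Z^n)$. We build one subcircuit for each $\chi$.

*Distance.* Let $\xi_i=(z_i/\delta-\chi_i)/8+3/2\in[0,2^N]$. Then $\rho_\chi=8\max_i\operatorname{dist}(\xi_i,\mathbb Z+\frac12)$. Starting from $u=\xi_i$, replace $u$ by $|u-2^j|$ for $j=N-1,\dots,0$. This preserves the distance to $\mathbb Z+\frac12$ and ends in $[0,1]$, where that distance is $|u-\frac12|$. We thus compute $\rho_\chi$, and $\|D\rho_\chi\|_\infty\le1/\delta$ for all choices of slopes.

*Bits.* Suppose that $\rho_\chi\le3$, so each $\xi_i$ is at least $1/8$ away from the integers. Start from $u=\xi_i$. For $j=N-1,\dots,0$, compute

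$$v=8(u-2^j)+\tfrac12,\qquad b=\tfrac12\big(|v|-|v-1|+1\big),$$

and replace $u$ by $u-2^jb$. Each time, $v\ge3/2$ or $v\le-1/2$. Hence the values $b$ are the bits of $\lfloor\xi_i\rfloor$, and $Db=0$. They identify the nearest lattice point. Its projection $\bar z$ onto $[0,1]^n$ is within $3\delta$ of $z$.

*Tangent.* A Boolean circuit of polynomial size computes the coefficients of the tangent of $F$ at $\bar z$, with total rounding error at most $\delta^2/2$. Each coefficient is written as a difference of two binary numbers. We simulate NAND by $\min\{1,2-b-b'\}$, which preserves $D=0$. We multiply a bit $b$ by $z_i$ using $\max\{0,z_i+3b-2\}-b$. The arguments of this maximum differ by at least 1, so its vector is $b\,Dx_i$. Summing these terms gives a value $A_\chi$ such that, if $\rho_\chi\le3$,

$$|A_\chi-F(z)|\le\lambda,\qquad \|DA_\chi-\nabla F(z)\|_\infty\le4L\delta .$$

*Output.* The circuit outputs the maximum over $\chi$ of

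$$T_\chi=\min\{A_\chi-4\lambda\rho_\chi,\ (2L+6)(2-\rho_\chi)\}.$$

If $\rho_\chi<3/2$, the first argument is the smaller one by more than $\omega$. If $\rho_\chi\ge3/2$, then $T_\chi\le F(z)-5\lambda$: use the first argument when $\rho_\chi\le3$ and the second otherwise. Some $\chi$ has $\rho_\chi\le1/2$, and hence $T_\chi\ge F(z)-3\lambda$.

The output uses fewer than $8^n$ binary maxima. An $\omega$-gradient is therefore a convex combination of vectors $DT_\chi$ with $T_\chi\ge F(z)-3\lambda-8^n\omega=F(z)-4\lambda$. These have $\rho_\chi<3/2$, so $DT_\chi=DA_\chi-4\lambda D\rho_\chi$. This vector is within $4L\delta+4\lambda/\delta=24L\delta\le\varepsilon$ of $\nabla F(z)$.

Finally, rescale gate $j$ by $\kappa^j$ for a small $\kappa\in(0,1)$, and adjust the coefficients that use it. This achieves $\|\nabla\ell_j\|_1\le1/2$. Every $\kappa^m\omega$-gradient of the new circuit is an $\omega$-gradient of the old one. □

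### 3.2. A diagonally dominant quadratic programme

Introduce a variable $\zeta_j$ for the argument of gate $j$. Write $w=(x,\zeta,y)$ and $\theta_j=8^{-j}$, and let

$$Q(w)=\tfrac12\|x\|_2^2+\sum_{j=1}^m\theta_j\Big[2\big(\zeta_j-\ell_j(x,y)\big)^2+\tfrac12\big(y_j^2-\zeta_j^2\big)\Big]-\eta\,\ell_0(x,y).$$

For $z\in[0,1]^n$, consider

$$\min\ Q(w)-z\cdot x\quad\text{subject to}\quad y_j\ge\zeta_j,\quad y_j\ge-\zeta_j\quad(j=1,\dots,m). \tag{2}$$

The brackets vanish when the gates are evaluated correctly. The computation therefore adds nothing to the objective that could swamp the small output term.

**Lemma 2.** *The Hessian of $Q$ has a positive diagonal and is strictly diagonally dominant. One can compute $\eta>0$ in polynomial time such that, for all $z\in[0,1]^n$, the unique minimiser $w(z)$ of (2) satisfies $\|x(z)-z-\eta\nabla F(z)\|_\infty\le\eta\varepsilon$.*

**Proof.** The row of $\zeta_j$ has diagonal entry $3\theta_j$ and absolute off-diagonal sum at most $2\theta_j$. The row of $y_j$ has diagonal entry at least $\theta_j$ and absolute off-diagonal sum at most $\sum_{k>j}4\theta_k\cdot\frac12\cdot\frac32<3\theta_j/7$. The same holds for the rows of $x$, with $\theta_0=1$. Thus $Q$ is strongly convex.

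At the minimiser, let $\nu_j^+,\nu_j^-\ge0$ be the multipliers of the two constraints of gate $j$. Put

$$\beta_j=4\theta_j(\zeta_j-\ell_j),\qquad \psi=\eta\nabla\ell_0+\sum_{k\ge1}\beta_k\nabla\ell_k .$$

Let $\psi_x$ be the $x$-part of $\psi$, and $\psi_j$ its $y_j$-coordinate. Stationarity reads

$$x-z=\psi_x,\qquad \beta_j=\theta_j\zeta_j-\nu_j^++\nu_j^-,\qquad \psi_j=\theta_jy_j-\nu_j^+-\nu_j^- .$$

There are three cases.

- If $y_j=|\zeta_j|>0$, one multiplier vanishes, and $\beta_j=\operatorname{sign}(\zeta_j)\psi_j$.
- If $y_j=\zeta_j=0$, then $|\beta_j|\le\nu_j^++\nu_j^-=|\psi_j|$.
- If $y_j>|\zeta_j|$, both multipliers vanish, so $\psi_j=\theta_jy_j$ and $\beta_j=(\zeta_j/y_j)\psi_j$.

Hence $\beta_j=\tau_j\psi_j$ with $|\tau_j|\le1$. In the first case $\tau_j=\operatorname{sign}\zeta_j$, and in the other two $|\zeta_j|\le y_j\le|\psi_j|/\theta_j$.

It follows that $\|\psi\|_1\le\eta\|\nabla\ell_0\|_1+\frac12\|\psi\|_1$. With $\lambda=\omega/3$, choose $\eta$ so that $2\eta\|\nabla\ell_0\|_1\le\theta_m\lambda$. Then

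$$\|x-z\|_\infty\le\lambda,\qquad |\zeta_j-\ell_j|\le\lambda/4,\qquad 0\le y_j-|\zeta_j|\le\lambda .$$

Let $\ell_j^*$ and $y_j^*$ be the values in the exact evaluation at $z$. Since $\|\nabla\ell_j\|_1\le1/2$, induction gives $|\zeta_j-\ell_j^*|\le7\lambda/4$ and $|y_j-y_j^*|\le3\lambda$. If $|\ell_j^*|>\omega$, then $|\zeta_j|>\lambda$ and $\zeta_j$ has the sign of $\ell_j^*$. The first case then applies. So the $\tau_j$ are admissible slopes for an $\omega$-gradient at $z$.

Now regard both sides of $\psi=\eta\nabla\ell_0+\sum_k\tau_k\psi_k\nabla\ell_k$ as linear forms in $(x,y)$, and apply $D$:

$$\psi_x+\sum_j\psi_j\tau_jD\ell_j=\eta D\ell_0+\sum_k\tau_k\psi_kD\ell_k .$$

Thus $x-z=\psi_x=\eta D\ell_0$, and Lemma 1 completes the proof. □

### 3.3. A transportation programme

A *transportation programme* is defined on a bipartite multigraph $(V,E)$ with *left* and *right* nodes. Each edge has a variable $\varphi_e\in[l_e,u_e]$, where $u_e-l_e\ge1$. The objective is

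$$P(\varphi)=\tfrac12\sum_{v\in V}r_vq_v(\varphi)^2+\tfrac12\sum_{e\in E}r_e\varphi_e^2,\qquad q_v(\varphi)=b_v+\sum_{e\ni v}\varphi_e .$$

All $r_v$ are positive. There are $n$ *special* edges with $r_e=-2$ and range $[0,1]$, whose variables form a vector $z$. All other edges have $r_e\ge0$, so $P$ is convex for fixed $z$. For $e=\{v,w\}$ we have

$$\partial_eP=r_vq_v+r_wq_w+r_e\varphi_e. \tag{3}$$

**Lemma 3.** *Given a smooth input and $\varepsilon\in(0,1]$, one can compute in polynomial time a transportation programme and $\mu>0$ such that, for all feasible $\varphi$:*

*(a) $\operatorname{gap}_P(\varphi)\le\mu$ implies $\operatorname{gap}_F(z)\le\varepsilon$;*

*(b) $P(\varphi)\le\min P+\mu$ implies $F(z)\le\min F+\varepsilon$.*

**Proof.** Apply Lemmas 1 and 2 with $\varepsilon/(2n)$, and let $H$ be the Hessian of $Q$. By diagonal dominance there are $g_j>0$ and $b_j$ such that, up to a constant,

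$$Q(w)=\tfrac12\sum_{j<k}|H_{jk}|\big(w_j+\operatorname{sign}(H_{jk})w_k\big)^2+\sum_j\big(\tfrac12g_jw_j^2-b_jw_j\big).$$

*Double cover.* For each coordinate $j$ of $w$, create nodes $j^+$ and $j^-$ with $g_{j^\pm}=g_j$ and $b_{j^\pm}=\pm b_j$. Add three kinds of directed edges.

- *Resistors* with conductance $G_e=|H_{jk}|$, for $j<k$. These are $(j^+,k^+)$ and $(j^-,k^-)$ if $H_{jk}<0$, and $(j^+,k^-)$ and $(j^-,k^+)$ if $H_{jk}>0$.
- *Diodes* $(\zeta_j^+,y_j^+)$, $(\zeta_j^-,y_j^+)$, $(y_j^-,\zeta_j^+)$ and $(y_j^-,\zeta_j^-)$ for each gate.
- *Special edges* $(x_i^-,x_i^+)$ for $i=1,\dots,n$.

For fixed $z$, minimise over node potentials $\pi$ the function

$$\tfrac12\sum_{\text{resistors }e=(v,v')}G_e(\pi_v-\pi_{v'})^2+\sum_v\big(\tfrac12g_v\pi_v^2-b_v\pi_v\big)-\sum_iz_i\big(\pi_{x_i^+}-\pi_{x_i^-}\big),$$

subject to $\pi_v\le\pi_{v'}$ for every diode $(v,v')$. This problem is strictly convex and invariant under $\pi_{j^\pm}\mapsto-\pi_{j^\mp}$, so its minimiser satisfies $\pi_{j^-}=-\pi_{j^+}$. On that subspace it is problem (2) with the objective doubled. Hence $\pi_{j^\pm}=\pm w_j(z)$.

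Let $\varphi_e$ be $G_e(\pi_v-\pi_{v'})$ on a resistor, the multiplier on a diode, and $z_i$ on the $i$th special edge. Stationarity gives

$$g_v\pi_v=b_v+\operatorname{in}(v)-\operatorname{out}(v), \tag{4}$$

where $\operatorname{in}(v)$ and $\operatorname{out}(v)$ sum $\varphi_e$ over the entering and leaving edges.

*Splitting.* Replace each node $v$ by a left node $v^L$ and a right node $v^R$. Both receive $r=2/g_v$, and we set $b_{v^L}=0$ and $b_{v^R}=b_v$. An edge $(v,v')$ becomes $\{v^L,v'^R\}$, with $r_e=1/G_e$ for resistors, $r_e=0$ for diodes and $r_e=-2$ for special edges. Also add an edge $\{v^L,v^R\}$ with $r_e=0$, and give it the value $-\operatorname{out}(v)-g_v\pi_v/2$. Denote the resulting vector by $\varphi(z)$.

By (4), the product $rq$ equals $-\pi_v$ at $v^L$ and $\pi_v$ at $v^R$. By (3), $\partial_eP$ therefore vanishes on resistors and on the added edges. On diodes it is non-negative, and it vanishes if $\varphi_e>0$. On the special edges, $\nabla_zP(\varphi(z))=2(x(z)-z)$, so

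$$\|\nabla_zP(\varphi(z))-2\eta\nabla F(z)\|_\infty\le\eta\varepsilon/n. \tag{5}$$

We can compute $Z\ge1$ that bounds all entries of $\varphi(z)$ for all $z$. Indeed, strong convexity and comparison with $w=0$ bound $w(z)$, and with it the resistor values. Diodes only enter $y_j^+$ and only leave $y_j^-$, so (4) at these nodes bounds their values. Give diodes the range $[0,Z]$ and all other non-special edges the range $[-Z,Z]$. Then $\varphi(z)$ satisfies the optimality conditions for minimising $P$ with $z$ fixed. Write $\Psi(z)=P(\varphi(z))$.

*Part (a).* The non-special terms of the gap and convexity give $P(\varphi)\le\Psi(z)+\mu$. Expanding $P$ around $\varphi(z)$ then gives

$$\tfrac12\sum_vr_v\big(q_v(\varphi)-q_v(\varphi(z))\big)^2\le\mu .$$

By (3), $\|\nabla_zP(\varphi)-\nabla_zP(\varphi(z))\|_1\le C\sqrt\mu$, where $C$ is computable in polynomial time. The special terms of the gap and (5) yield $2\eta\operatorname{gap}_F(z)\le\mu+C\sqrt\mu+\eta\varepsilon$. Choose $\mu$ with $\mu+C\sqrt\mu\le\eta\varepsilon$.

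*Part (b).* Changing only the special variables of $\varphi(z)$ to $z'$ shows that

$$\Psi(z')\le\Psi(z)+\nabla_zP(\varphi(z))\cdot(z'-z)+O(\|z'-z\|^2),$$

uniformly in $z$. Sum this over ever finer subdivisions of the segment from $z$ to a minimiser $z^*$ of $F$. With (5), we obtain $\Psi(z^*)\le\Psi(z)+2\eta(F(z^*)-F(z))+\eta\varepsilon$. Since $\Psi(z)\le P(\varphi)\le\Psi(z^*)+\mu$ and $\mu\le\eta\varepsilon$, the claim follows. □

### 3.4. The road networks

Fix regular functions $\gamma^+$ and $\gamma^-$, where $\gamma^-$ is non-monotonic. They may coincide. We choose rational points $x^+,x^->0$ that are not breakpoints, as follows.

The function $\gamma^+$ is eventually an increasing, unbounded rational function. For large $x^+$, its value and derivative at $x^+$ are therefore positive, and there is $\kappa>0$ with

$$\gamma^+(x)\le\gamma^+(x^+)-\kappa(1-x/x^+)\ \text{ on }[0,x^+],\qquad \gamma^+(x)\ge\gamma^+(x^+)\ \text{ on }[x^+,\infty). \tag{6}$$

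Since $\gamma^-(0)>0$ and $\gamma^-$ is non-monotonic, we can choose $x^-$ where $\gamma^-$ is positive and has a negative derivative.

Let $P$ be the programme of Lemma 3, and let $\sigma>0$ be small. Below, $O(\cdot)$ hides factors that do not depend on $\sigma$ or on the flow, and that can be bounded in polynomial time from $P$. Every requirement on $\sigma$ is thus met by a number of polynomial encoding length.

For $\Delta>0$ and $r\ne0$, we define a *$(\Delta,r)$-arc*. Let $(\gamma,\bar x)$ be $(\gamma^+,x^+)$ if $r>0$ and $(\gamma^-,x^-)$ if $r<0$. The arc has type $\gamma$, and its *nominal flow*, length and capacity are

$$B=\frac{\Delta\,\bar x\,\gamma'(\bar x)}{r\,\gamma(\bar x)}>0,\qquad s_a=\frac{\Delta}{\gamma(\bar x)},\qquad k_a=\frac{B}{\bar x}.$$

Its cost satisfies

$$\hat c_a(x)=\Delta+r(x-B)+O(\sigma^2)\quad\text{whenever }x-B=O(\sigma). \tag{7}$$

A *$(\Delta,0)$-arc* has type $\gamma^+$, length $\Delta/\gamma^+(0)$, capacity $\sigma^{-3}$ and nominal flow 1. It costs $\Delta+O(\sigma^3)$ at every flow of size $O(1)$. Irrational lengths and nominal flows are rounded with error $O(\sigma^3)$ before the capacities are computed. This preserves both estimates. We call $\Delta$ the *nominal cost* of the arc.

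**The single-commodity network.** The nodes are an origin $s$, a destination $t$, the nodes of $V$, and two nodes $o_e,o_e'$ for each $e\in E$. For $e=\{v,w\}$ with $v$ on the left, and for each node of $V$, we use the following arcs. The last column defines a flow $f^\varphi$ for each feasible $\varphi$.

| Arc | Kind | Flow $f^\varphi$ |
|---|---|---|
| $(o_e,v)$ | $(2,0)$ | $\sigma(u_e-\varphi_e)$ |
| $(o_e,o_e')$ | $(1,0)$ | $\sigma(\varphi_e-l_e)$ |
| $(o_e',w)$ | $(1,r_e)$ | $B_e+\sigma\varphi_e$ |
| $(v,t)$, $v$ left | $(\bar\Delta,r_v)$ | $B_v-\sigma q_v(\varphi)$ |
| $(w,t)$, $w$ right | $(\bar\Delta,r_w)$ | $B_w+\sigma q_w(\varphi)$ |

Here $B_e$, $B_v$ and $B_w$ are the nominal flows of the respective arcs. Since $B_v$ is proportional to $\bar\Delta$, we can choose $\bar\Delta$ so that $B_v\ge1+\sum_{e\ni v}B_e$ for all $v\in V$.

The net outflow $S_j$ of $f^\varphi$ at a node $j\ne s,t$ does not depend on $\varphi$. It equals

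- $\sigma(u_e-l_e)$ at $o_e$, and $B_e+\sigma l_e$ at $o_e'$;
- $B_v-\sigma b_v-\sigma\sum_{e\ni v}u_e$ at a left node $v$;
- $B_w+\sigma b_w-\sum_{e\ni w}B_e$ at a right node $w$.

For small $\sigma$, all $S_j$ are at least $\sigma$. For each such $j$, add a *supply arc* $(s,j)$ of type $\gamma^+$ with length $M=\sigma^{-7}$ and capacity $S_j/x^+$, on which $f^\varphi$ equals $S_j$. The only commodity is $(s,t,d)$ with $d=\sum_jS_j=O(1)$. The network is acyclic, every path has at most four arcs, and exactly $n$ arcs are built from $\gamma^-$.

**Lemma 4.** *For sufficiently small $\sigma$, let $f$ be a feasible flow with $\operatorname{gap}(f)\le\sigma^3$ or $\Phi(f)\le\min\Phi+\sigma^3$. Then $f_{(s,j)}=S_j+O(\sigma^3)$ for all $j$.*

**Proof.** The flows on the supply arcs sum to $\sum_jS_j$, so it suffices to exclude $f_{(s,j)}\le S_j-\sigma^3$. Suppose this holds for some $j$, and let $M'=M\gamma^+(x^+)$.

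By (6), arc $(s,j)$ costs at most $M'-M\kappa\sigma^3/d$. Another supply arc carries more than its own supply, hence at least $\sigma$, and costs at least $M'$. The costs of all non-supply arcs are $O(1)$ in absolute value. Every path through the second arc therefore exceeds the least path cost by at least 1. So $\operatorname{gap}(f)\ge\sigma$.

Compared with any $f^\varphi$, the supply arcs change $\Phi$ by

$$\sum_{k}\int_{S_k}^{f_{(s,k)}}\big(\hat c_{(s,k)}(x)-M'\big)\,dx. \tag{8}$$

By (6), every term is non-negative, and the term for $j$ is at least $M\kappa\sigma^6/(2d)=\kappa/(2d\sigma)$. The other arcs change $\Phi$ by $O(1)$. So $\Phi(f)>\min\Phi+1$. Both hypotheses are contradicted. □

**The planar network.** This network has two hubs $H_1,H_2$, two nodes $v_1,v_2$ for each left node $v$, the right nodes $w$, and nodes $o_e,o_e'$ for each edge. Its arcs are as follows.

- For each left node $v$, there is a $(1,r_v)$-arc $(v_1,H_1)$ and a $(1,0)$-arc $(v_2,H_2)$.
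- For each right node $w$, there is a $(1,r_w)$-arc $(H_1,w)$ and a $(1,0)$-arc $(H_2,w)$.
- For each $e=\{v,w\}$, there is a $(1,0)$-arc $(o_e,o_e')$, a $(1,r_e)$-arc $(o_e',v_1)$ and a $(2,0)$-arc $(o_e,v_2)$.

The network is acyclic. Its underlying undirected graph is series-parallel between the hubs, and hence planar.

Edge $e=\{v,w\}$ gives a commodity $(o_e,w,\sigma(u_e-l_e))$. It has one path through each hub, both of nominal cost 4. Write its flow through $H_1$ as $\sigma(\varphi_e-l_e)$.

We also add a commodity from the tail to the head of each arc $(o_e',v_1)$, $(v_1,H_1)$ and $(H_1,w)$. That arc is its only path. Its demand is $B_e+\sigma l_e$ for the arc belonging to an edge $e$, and $B_v+\sigma(b_v+\sum_{e\ni v}l_e)$ for the arc belonging to a node $v\in V$. These arcs then carry $B_e+\sigma\varphi_e$ and $B_v+\sigma q_v(\varphi)$, respectively. The feasible flows correspond exactly to the feasible vectors $\varphi$, and we again write $f^\varphi$.

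**Theorem 2** (Simulation). *Fix $n$ and regular functions $\gamma^+,\gamma^-$, with $\gamma^-$ non-monotonic. Given a smooth input $F$ of dimension $n$ and $\varepsilon>0$, one can construct in polynomial time an acyclic network and a tolerance $\varepsilon'>0$. The network has $n$ arcs of type $\gamma^-$, and all its other arcs have type $\gamma^+$. Moreover:*

*(a) from any $\varepsilon'$-equilibrium, one can compute in polynomial time a point $z$ with $\operatorname{gap}_F(z)\le\varepsilon$;*

*(b) from any feasible flow with $\Phi(f)\le\min\Phi+\varepsilon'$, one can compute in polynomial time a point $z$ with $F(z)\le\min F+\varepsilon$.*

*The network can be chosen to have one OD pair and at most four arcs per path. Alternatively, it can be chosen to have a series-parallel underlying graph and at most two paths per OD pair.*

**Proof.** Assume $\varepsilon\le1$, take either network, and set $\varepsilon'=\sigma^3$. Let $f$ satisfy the hypothesis of (a) or (b). In the planar network, $f=f^\varphi$ for some $\varphi$. In the single-commodity network, define

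$$\varphi_e=l_e+(u_e-l_e)\,f_{(o_e,o_e')}/f_{(s,o_e)} .$$

Lemma 4 and flow conservation give $f_a=f_a^\varphi+O(\sigma^3)$ on every arc. In both cases we return the special part $z$ of $\varphi$.

*Part (a).* Exactly two paths pass through $o_e$. Their nominal costs agree, apart from a shared supply arc. By (3) and (7), the cost of the path through $o_e'$ minus that of the other is $\sigma\partial_eP(\varphi)+O(\sigma^2)$. The two paths carry $\sigma(\varphi_e-l_e)$ and $\sigma(u_e-\varphi_e)$, up to $O(\sigma^3)$. Counting only the excess cost of the dearer path of each pair gives

$$\operatorname{gap}(f)\ge\sigma^2\operatorname{gap}_P(\varphi)-O(\sigma^3).$$

Hence $\operatorname{gap}_P(\varphi)=O(\sigma)$, which is at most $\mu$ for small $\sigma$. Lemma 3(a) applies.

*Part (b).* Since the two paths have equal nominal costs, the total nominal cost of $f^\varphi$ does not depend on $\varphi$. Integrating the remaining terms of (7) gives

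$$\Phi(f^\varphi)=\Phi_0+\sigma^2P(\varphi)+O(\sigma^3)$$

for all feasible $\varphi$, with a constant $\Phi_0$. Since (8) is non-negative, $\Phi(f)\ge\Phi(f^\varphi)-O(\sigma^3)$. Comparison with the flow of a minimiser of $P$ yields $P(\varphi)\le\min P+O(\sigma)$. Lemma 3(b) applies. □

## 4. Algorithms for non-negative arc costs

In this section all arc costs are non-negative. Let $X$ be the polytope of vectors $(f^i)_{i=1}^K$, where $f^i$ is an $s_i$–$t_i$ flow of value $d_i$ with $0\le f_a^i\le d_i$. These flows may contain cycles. Put $f_a=\sum_if_a^i$ and extend the gap to $X$ by

$$\operatorname{gap}(f)=\max_{g\in X}\sum_a\hat c_a(f_a)(f_a-g_a).$$

The maximum is attained by routing on shortest paths, so this agrees with (1). We need two standard observations.

*Descent.* Let $\Lambda\ge1$ be a Lipschitz constant of the costs on $[0,d]$, and let $R=|\mathcal A|d^2$. Moving a fraction $\lambda$ of the way to a maximiser $g$ lowers $\Phi$ by at least $\lambda\operatorname{gap}(f)-\lambda^2\Lambda R/2$. For $0<\delta\le\Lambda R$, taking $\lambda=\delta/(\Lambda R)$ shows that

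$$\operatorname{gap}(f)\ge\delta\quad\Longrightarrow\quad\text{this step lowers }\Phi\text{ by at least }\delta^2/(2\Lambda R). \tag{9}$$

*Cycles.* Add $c_0=\varepsilon/(4|\mathcal A|d)$ to every arc cost. This changes gaps by at most $\varepsilon/4$. If $f\in X$ has gap at most $\delta$ for the new costs, the cycles of a flow decomposition have total cost at most $\delta$. Deleting them changes the arc flows by at most $\delta/c_0$ in total. The gap is Lipschitz in the arc flows, with a constant of polynomial encoding length. It therefore suffices to find $f\in X$ with gap at most $\delta$ for the new costs, for a suitable $\delta$ of polynomial encoding length.

### 4.1. Arbitrarily many non-monotonic arcs

**Proposition 3.** *If all functions in $\Gamma$ are non-negative, then EQ($\Gamma$) belongs to CLS.*

**Proof.** For PLS, restrict each $f_a^i$ to multiples of $d_i/N$. By integrality of flow polytopes, any point of $X$ can be rounded to this grid in polynomial time, with error at most $d_i/N$ per coordinate. The objective is $\Phi$, evaluated to high precision. The neighbour of $f$ is the rounded result of the step in (9). With polynomially many bits for $N$ and for the precision, every local optimum has gap at most $\delta$.

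For PPAD, replace each cost by the piecewise linear interpolation of rounded values on a sufficiently fine grid. Let $T(f)$ be the Euclidean projection of $f-\nabla\Phi(f)$ onto $X$. This map is Lipschitz and computable in polynomial time. Finding $f$ with $\|T(f)-f\|_2$ below a given tolerance is therefore in PPAD (Etessami and Yannakakis, 2010, Proposition 2.2). The projection inequality gives

$$\operatorname{gap}(f)\le\|T(f)-f\|_2\big(\operatorname{diam}X+\|\nabla\Phi(f)\|_2\big).$$

Theorem 1 now gives membership in CLS. □

### 4.2. One non-monotonic arc

If all costs are non-decreasing, then $\Phi$ is convex. The ellipsoid method minimises it over $X$ to within $\lambda$ in time polynomial in the instance size and $\log(1/\lambda)$ (Grötschel et al., 1988). By (9), a near-minimiser has a small gap. One non-monotonic arc can be added by bisection, the usual method for one-dimensional fixed points.

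**Proposition 4.** *If all functions in $\Gamma$ are non-negative, then EQ($\Gamma$) is solvable in polynomial time on instances with at most one non-monotonic arc.*

**Proof.** Let $a$ be the exceptional arc. For $y\in[0,d]$, replace its cost by

$$\hat c^{\,y}_a(x)=\max\{0,\ \hat c_a(x)+\Lambda(x-y)\}.$$

This function is non-negative, non-decreasing and $2\Lambda$-Lipschitz, and it agrees with $\hat c_a$ at $x=y$. Let $\Phi_y$ be the resulting convex potential. Let $f(y)\in X$ be a computed point within $\lambda$ of its minimum.

We have $f_a(0)\ge0$ and $f_a(d)\le d$. Bisection therefore finds $y_1<y_2\le y_1+\lambda$ with $f_a(y_1)\ge y_1$ and $f_a(y_2)\le y_2$, using $O(\log(d/\lambda))$ convex problems. Some convex combination $(f,y)$ of the pairs $(f(y_1),y_1)$ and $(f(y_2),y_2)$ satisfies $f_a=y$.

For $j=1,2$, we have $|\Phi_y-\Phi_{y_j}|\le\Lambda d\lambda$ on $X$. So both $f(y_j)$, and by convexity also $f$, are within $(1+2\Lambda d)\lambda$ of the minimum of $\Phi_y$. For small $\lambda$, (9) shows that $f$ has gap at most $\delta$ under the modified costs. Since $f_a=y$, the modified and true costs coincide at $f$. □

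## 5. Complexity results

### 5.1. Equilibria and optima

**Theorem 5.** *Let $\gamma^+$ be regular and non-decreasing, and let $\gamma^-$ be regular, non-negative and non-monotonic. Then EQ($\{\gamma^+,\gamma^-\}$) is polynomial on instances with at most one arc of type $\gamma^-$. It is CLS-complete on instances with two such arcs, even when restricted to either of the following classes:*

*(a) acyclic networks with one OD pair and at most four arcs per path;*

*(b) acyclic networks with a series-parallel underlying graph and at most two paths per OD pair.*

**Proof.** The upper bounds are Propositions 3 and 4. After increasing $L$, an instance of Theorem 1 is a smooth input with $n=2$. Choose $\rho<1/2$ with $0<(L+1)\rho\le\varepsilon$. By Theorem 2(a), an approximate equilibrium yields $z$ with $\operatorname{gap}_F(z)\le\rho^2$.

Thus $z_i\ge\rho$ implies $\partial_iF(z)\le\rho$, and $z_i\le1-\rho$ implies $\partial_iF(z)\ge-\rho$. Move every coordinate within $\rho$ of 0 or 1 to that endpoint. This changes each partial derivative by at most $L\rho$, so the new point solves the instance. □

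**Theorem 6.** *For a regular function $\gamma$, the problem EQ($\{\gamma\}$) is*

*(a) polynomial if $\gamma$ is non-decreasing;*

*(b) CLS-complete if $\gamma$ is non-negative and non-monotonic, even on either network class of Theorem 5;*

*(c) NP-hard if $\gamma$ takes a negative value.*

**Proof.** Part (a) follows from Proposition 4. Part (b) follows from Proposition 3 and the preceding reduction with $\gamma^+=\gamma^-=\gamma$, since Theorem 2 does not require $\gamma^+$ to be monotonic.

For (c), let $\gamma(x_0)=-g<0$ with $x_0$ rational. We reduce from finding a Hamiltonian $s$–$t$ path in a directed graph with $N$ vertices, which is NP-hard (Karp, 1972). Replace each vertex $v$ by an arc $(v',v'')$ of unit length and capacity, and add the commodity $(v',v'',x_0)$. No other arc leaves $v'$, so this commodity has only one simple path. Replace each original arc $(v,w)$ by a short arc $(v'',w')$ of unit capacity. Finally, add a commodity $(s',t'',\delta)$.

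Choose $\delta$ and the short lengths so small that, under every feasible flow, a path of the last commodity through $j$ vertex arcs costs $-jg$ up to an error of $g/4$. If a Hamiltonian path exists, every other path of this commodity is dearer by at least $g/2$. Every flow with gap below $\delta g/2$ must then use a Hamiltonian path. □

**Theorem 7.** *Let $\gamma^+,\gamma^-$ be regular, with $\gamma^-$ non-monotonic. Given $\varepsilon$ in binary, it is NP-hard to find a feasible flow with $\Phi(f)\le\min\Phi+\varepsilon$. This holds in acyclic networks with one OD pair, one arc of type $\gamma^-$, and all other arcs of type $\gamma^+$.*

**Proof.** Take a 3-SAT formula with $N$ variables. For $z\in[0,1)$, write $2^Nz=j+u$ with $j$ an integer and $u\in[0,1)$. Let $F(z)=-u^2(1-u)^2$ if the bits of $j$ satisfy the formula. Let $F$ be zero elsewhere on $[0,1]$. This is a smooth input with $L=2\cdot4^N$. If the formula is satisfiable, then $\min F=-1/16$. Theorem 2(b) with accuracy $1/32$ then yields $z$ with $F(z)<0$, and hence a satisfying assignment. □

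Unlike the strong NP-hardness theorem of Tidswell et al. (2021), Theorem 7 uses large numbers. In exchange, it needs only one commodity and one non-monotonic arc.

### 5.2. Consequences for emissions

**Corollary 8.** *Fix emission parameters as in Example 2.1, and encode the tolerance in binary.*

*(a) Computing an approximate UE is polynomial if at most one arc lacks the emission-minimising speed limit. It is CLS-complete if two arcs lack it, and also if all arcs do, even with one OD pair.*

*(b) Without speed limits, computing an approximate SO equilibrium is CLS-complete if $(xc(x))'\ge0$ for all $x\geq0$, and NP-hard otherwise. In acyclic networks with one OD pair, it is CLS-hard even if only two arcs lack the speed limit.*

*(c) Minimising total emissions to within the tolerance is NP-hard with one OD pair, even if only one arc lacks the speed limit.*

**Proof.** For (a), apply Theorem 5 to $\gamma^+=\bar c$ and $\gamma^-=c$, and Theorem 6 to $c$. The first claim of (b) is Theorem 6 for $(xc(x))'$. For the remaining claims, take $\gamma^+=(x\bar c(x))'$ and $\gamma^-=(xc(x))'$ in the reduction of Theorem 5 and in Theorem 7. These reductions need only regularity of both functions and non-monotonicity of $\gamma^-$. □

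Example 2.2 of Tidswell et al. (2021) shows that marginal CO emissions can be negative. For such parameters, the NP-hard path search in PE-NM is not an artefact of that algorithm: any method that returns SO equilibria solves an NP-hard problem. Avoiding negative cycles does not suffice either, because the problem remains CLS-hard in acyclic networks.

## 6. Conclusion

For regular cost functions, the complexity of TA equilibria is determined by two features of the perceived cost: whether it is monotonic and whether it is non-negative. With non-negative costs, the boundary of tractability lies between one and two non-monotonic arcs. The reason is that the monotonic part of a network, even with a single commodity, can carry out an arbitrary polynomial-time computation on the flows of those arcs.

The hardness concerns high accuracy. By (9), non-negative costs admit an algorithm whose running time is polynomial in $1/\varepsilon$ and in the numerical size of the data. Unless all problems in CLS can be solved in polynomial time, this cannot be improved to a bound polynomial in the encoding length.

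Two questions remain. Our reductions give either one OD pair or a planar network, and we do not know whether two non-monotonic arcs remain hard under both restrictions together. We have also not classified bounded cost functions, which can behave differently. For example, if $0\le\gamma(x)\le\gamma(0)$ for all $x$, then sending a single commodity along a shortest path for the costs $\hat c_a(d)$ already gives an equilibrium.
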